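# Limits of meta-learning with nonnegative representations in the teacher-student scenario

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta-learning algorithms of the ANIL type adapt a network to a new task by a few gradient steps on its last layer. Wang, Yip and Li found that one step can suffice in a teacher-student model with the odd activation erf. We determine what is achievable when the last hidden layer is nonnegative, as with ReLU or logistic units. The teacher has $M$ orthonormal hidden units, Gaussian inputs and Gaussian task vectors. The learner has any $K$ nonnegative features, at any depth, and takes $s$ steps on the square loss at a constant learning rate.

For nonnegative sigmoidal teachers and exact gradients, let $M\to\infty$ with $M\ll K\le e^{o(M)}$ and $s\log(K/M)/M\to\tau$. The best possible error, relative to predicting the task mean, then converges to $e^{-8\tau}$. For ReLU teachers this holds up to a constant in the exponent. For the teacher activation $(1+\mathrm{erf})/2$, one step and $P$ examples, the best error is within absolute constants of $K^{-4/(M-1)}+P^{-4/(M+3)}$. Shifting the activation therefore raises the number of examples needed for one-step adaptation from linear to exponential in $M$.

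## I. Introduction

Meta-learning uses many related tasks to prepare a model that learns the next one quickly. Model-agnostic meta-learning (MAML) prepares an initialization from which a few gradient steps are enough [1]. The almost-no-inner-loop (ANIL) algorithm confines these steps to the last layer [2]. Its representation must both express the tasks and make the last-layer problem well conditioned.

For linear networks, ANIL provably finds such a representation [3, 4]. Wang, Yip and Li [5] studied nonlinear two-layer networks by the methods of statistical physics. With the activation erf, they found that the learner's hidden units specialize to the teacher's, after which one step brings the error close to zero. They also examined overparameterization, and pointed to other activations as an extension.

Many common activations are nonnegative. It is classical that uncentered inputs to a linear layer create a large eigenvalue that slows gradient descent [6]. That observation concerns a given representation. A meta-learner chooses its representation, and could try to repair the conditioning through depth, width or sparsity. Sparse overcomplete codes do accelerate linear readouts in experiments [7].

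In this work we optimize over *all* nonnegative representations in the model of [5] with an orthonormal teacher. Our lower bounds thus hold for every meta-training algorithm and any number of training tasks, provided that only the last layer adapts, at a constant rate. For nonnegative sigmoidal teachers, exact gradients and $M\ll K\le e^{o(M)}$, reaching a fixed fraction $\varepsilon$ of the error of the mean predictor takes

$$
s=(1+o(1))\,\frac{M\log(1/\varepsilon)}{8\log(K/M)}
$$

steps as $M\to\infty$. For the one-step rule of [5] and the shifted erf teacher, we find the optimal error up to absolute constants, for every width and sample size and every $M\ge2$.

Earlier lower bounds in meta-learning concern convex models [8], or frozen representations when the tasks do not share one exactly [9]. Here the representation is shared and may be known. Deep MAML is universal [10], but that construction adapts hidden layers. Adding linear layers helps MAML and ANIL experimentally [11], and our results give a setting where the gain is exponential.

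We use several known ideas. The width exponent for one step is a form of Korovkin's saturation of positive operators [12]. Our main lower bound combines a Poisson version of Maurey's sampling argument [13] with an information inequality [14]. The matching construction follows the idea of soft covering [15]. One further argument uses the smallness of random convex hulls [16].

Section II describes the algorithm and Sec. III the teacher-student model. Section IV presents the results, and Sec. V concludes. The proofs are in the appendices.

## II. The Problem and Algorithm of Meta-learning

A meta-learner consists of square-integrable features $\phi:\mathbb R^N\to\mathbb R^K$, an initial head $w^0$ and a learning rate $\eta_w>0$. Its output is $w\cdot\phi(\xi)/\sqrt K$. Given a new task with examples $(\xi^\mu,\sigma^\mu)_{\mu\le P}$, it takes $s\ge1$ gradient steps in $w$ on half the mean square error.

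We absorb $\sqrt{\eta_w/K}$ into $\phi$ and rescale $w$. Separate positive rates for the units can be absorbed in the same way. The output becomes $w\cdot\phi(\xi)$, and the update is

$$
w^{j+1}=w^j-\hat\Sigma w^j+\hat{\mathbb E}[\sigma\phi],\qquad \hat\Sigma=\hat{\mathbb E}[\phi\phi^\top], \tag{1}
$$

where $\hat{\mathbb E}$ averages over the examples. By $P=\infty$ we mean exact gradients, so that $\hat\Sigma=\Sigma:=\mathbb E[\phi\phi^\top]$.

The learner is *nonnegative* if every $\phi_k\ge0$. It is *stable* if $\|\hat\Sigma\|\le2$, the usual condition for (1) not to diverge. We measure performance by

$$
\mathcal E=\mathbb E\big[(w^s\cdot\phi(\xi)-\sigma)^2\big], \tag{2}
$$

averaged over the task, the examples and a fresh test point. This is $2\epsilon_g^{\rm meta}$ in the notation of [5], which treats $s=1$ and $\phi_k\propto g(J_k\cdot\xi)$.

## III. Teacher-student Analysis

### A. The meta-teacher and its tasks

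Let $N\ge M\ge2$, and let $B_1,\dots,B_M\in\mathbb R^N$ be orthonormal. Inputs are $\xi\sim\mathcal N(0,I_N)$. A task is a vector $u\sim\mathcal N(0,I_M)$, with labels

$$
\sigma=\frac{u\cdot\psi(\xi)}{\sqrt M},\qquad \psi_m(\xi)=g(B_m\cdot\xi). \tag{3}
$$

The activation $g$ is fixed. Write $\psi_m=\bar g+\sqrt v\,\chi_m$, where $v>0$ and the $\chi_m$ are i.i.d. with mean zero and variance one. Predicting each task's mean label gives $\mathcal E=v$. We assume throughout that

$$
\mathbb E e^{t\chi_m}\le e^{\kappa t^2/2}\qquad\text{for all }t\in\mathbb R. \tag{4}
$$

We call $g$ *sigmoidal* if it is a constant plus an odd nondecreasing function that is concave on $[0,\infty)$. This covers erf, the logistic function and

$$
g_+(x)=\tfrac12\big[1+\operatorname{erf}(x/\sqrt2)\big].
$$

Sigmoidal activations satisfy (4) with $\kappa=1$, and ReLU satisfies it with $\kappa=3$ (Appendix A).

### B. The meta-learner and its error

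We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm, summed over components for vector functions. Euclidean norms are written $|\cdot|$.

The contribution of $w^0$ to the prediction does not depend on $u$. Since $\mathbb Eu=0$, it can only increase (2), so we set $w^0=0$. Solving (1) and averaging over $u$ gives

$$
\mathcal E=\frac1M\,\mathbb E\|\psi-W^\top\phi\|^2,\qquad W=q_s(\hat\Sigma)\,\hat{\mathbb E}[\phi\psi^\top],\qquad q_s(z)=\sum_{j<s}(1-z)^j. \tag{5}
$$

Let $\mathcal Kf=\sum_k\langle\phi_k,f\rangle\phi_k$ be the operator with kernel $\mathcal K(\xi,\xi')=\phi(\xi)\cdot\phi(\xi')$. It has the same nonzero eigenvalues as $\Sigma$. For $P=\infty$, Eq. (5) becomes

$$
\mathcal E=\frac1M\|(1-\mathcal K)^s\psi\|^2. \tag{6}
$$

### C. A spectral order parameter

Overlaps between weight vectors cannot describe arbitrary features. We use instead the probability measure $\nu$ on $[0,\infty)$ defined by

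$$
\int F\,d\nu=\frac1M\sum_m\langle\chi_m,F(\mathcal K)\chi_m\rangle .
$$

Let $S=M^{-1}\sum_m\psi_m$. For $P=\infty$,

$$
\mathcal E\ge\|(1-\mathcal K)^sS\|^2
\qquad\text{and}\qquad
\mathcal E\ge v\int(1-\lambda)_+^{2s}\,d\nu(\lambda)-\frac vM. \tag{7}
$$

To see this, write $\psi_m=S+\sqrt v(\chi_m-\bar\chi)$, where $\bar\chi=M^{-1}\sum_m\chi_m$. The cross terms in (6) sum to zero. For the second bound, use $(1-\lambda)^{2s}\ge(1-\lambda)_+^{2s}\in[0,1]$ and $\|\bar\chi\|^2=1/M$.

## IV. Results

### A. Comparison to signed representations

For $s=1$, the bias-variance decomposition of (5) is

$$
M\mathcal E=\|\mathcal K\psi-\psi\|^2+\frac1P\Big(\mathbb E\big[\mathcal K(\xi,\xi')^2|\psi(\xi')|^2\big]-\|\mathcal K\psi\|^2\Big), \tag{8}
$$

where $\xi'$ is an independent copy of $\xi$.

Suppose $|g|\le1$, and take the whitened features $\phi=(\mathbb E\psi\psi^\top)^{-1/2}\psi$. Then $\mathcal K$ is the projection onto the span of the $\psi_m$, and

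$$
\mathcal E\le M/P. \tag{9}
$$

For $g(x)=\operatorname{erf}(x/\sqrt2)$, these features are $\sqrt3\,\psi$, a specialized state of the kind found in [5]. For $g_+$, they require an extra linear layer with weights of both signs. The results below quantify the cost of omitting that layer.

### B. Overparameterization

**Theorem 1.** *Let $P=\infty$ and $M\to\infty$, with*

$$
K/M\to\infty,\qquad \log K=o(M),\qquad \frac{s\log(K/M)}{M}\to\tau\in[0,\infty).
$$

*(a) If $g\ge0$, every sequence of nonnegative learners satisfies $\liminf\mathcal E\ge v e^{-8\kappa\tau}$. For stable nonnegative learners, this holds without assuming $g\ge0$.*

*(b) There is a sequence of stable nonnegative learners with $\limsup\mathcal E\le v e^{-8\tau}$.*

*In particular, for nonnegative sigmoidal $g$ the optimal error converges to $ve^{-8\tau}$.*

Informally, the optimal error is $v\,(K/M)^{-8s/M}$. At polynomial width, any fixed gain over the mean predictor needs order $M/\log M$ steps, whereas signed features reach zero error in one. Among stable nonnegative learners, the exact law also holds for the erf teacher and for linear teachers.

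The proofs are in Appendices B and C. For (a), we treat nonnegative features as the rates of Poisson neurons. Fast adaptation would let few spikes describe $\chi$ accurately, but each spike carries only about $\log(K/M)$ nats. For (b), a random code attains this limit and makes $\nu$ concentrate near $4\log(K/M)/M$.

### C. Meta-representation learning

The logarithmic gain is unavailable to the architecture of [5].

**Proposition.** *Let $g=g_+$, $P=\infty$ and $\phi_k=c_k\,g_+(J_k\cdot\xi)$, with arbitrary width, weights $J_k$ and scales $c_k\ge0$. Then $\mathcal E\ge v(1-Cs/M)$ for an absolute constant $C$.*

This class contains every specialized learner, with any number of copies of each teacher unit. In the regime of Theorem 1 with $\tau>0$, we have $s=o(M)$. Recovering the teacher's representation is then strictly suboptimal: it gives no asymptotic gain over predicting the mean.

### D. One-step adaptation

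**Theorem 2.** *Let $g=g_+$ and $s=1$. There are absolute constants $c,C>0$ such that, for all $M\ge2$, $K\ge1$ and $1\le P\le\infty$,*

$$
c\Big(K^{-\frac4{M-1}}+P^{-\frac4{M+3}}\Big)\le\inf_{\phi\ge0}\mathcal E\le C\Big(K^{-\frac4{M-1}}+P^{-\frac4{M+3}}\Big).
$$

The proof is in Appendix D. The rate in $P$ is the classical one for estimating an arbitrary twice differentiable function of $M-1$ variables from noisy data [17]. Yet these tasks are noiseless and have only $M$ parameters. Already for $M=3$, the size studied in [5], the rate $1/P$ of (9) becomes $K^{-2}+P^{-2/3}$.

The upper bounds in Theorems 1 and 2 can be realized with two hidden ReLU layers, the second of width $K$ and the first of unrestricted width. Indeed, one-hidden-layer networks $f$ are dense in $L^2$ [18], and $|f_+-\phi_k|\le|f-\phi_k|$. In both settings $\mathcal E$ and $\Sigma$ are continuous in $\phi\in L^2$.

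### E. The role of the number of examples

A finite sample limits adaptation even at unrestricted width.

**Theorem 3.** *Let $M\to\infty$ with $P$ finite and $s\log(2P)=o(M)$. Consider nonnegative learners of arbitrary widths. Suppose that either*

*(a) $s=1$ and $\bar g\ne0$, or*

*(b) the learners are stable with probability tending to one.*

*Then $\liminf\mathcal E\ge v$.*

For a ReLU or logistic teacher, one step thus needs exponentially many examples to beat the mean predictor by any fixed margin. Appendix E gives the proof. It also shows that in case (b) the order $M/\log P$ is attained for $P=M^8$, with high probability over the sample.

## V. Conclusion

The one-step adaptation found in [5] depends on the last hidden layer taking both signs. For the shifted erf teacher, a nonnegative representation needs exponential width and exponentially many examples to adapt accurately in one step. With more steps and exact gradients, subexponential overparameterization reduces the number of steps by a factor of order $\log(K/M)$, and we determined the constant.

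These statements concern last-layer gradient descent at a constant rate. A signed linear layer removes the obstruction, by (9). So does a learning-rate schedule when $P=\infty$. For $\phi=\psi$, the matrix $\Sigma$ has only the eigenvalues $v$ and $v+M\bar g^2$, and two steps at their reciprocal rates give zero error.

We have not shown that meta-training finds the optimal features. The exact constant for ReLU teachers also remains open.

## Appendix A: Sub-Gaussian Estimates

**The constant $\kappa$.** Let $Z\sim\mathcal N(0,1)$. For sigmoidal $g$, the variable $\chi_m$ has the law of $h(Z)$, where $h$ is odd, nondecreasing and concave on $[0,\infty)$, and $\mathbb Eh(Z)^2=\mathbb EZ^2$.

The equality of second moments forces $h(z_0)=z_0$ for some $z_0>0$. Since $h(z)/z$ is nonincreasing for $z>0$, the value $h(z)^2$ always lies between $z^2$ and $z_0^2$.

Let $F(y)$ be the convex function $\cosh(t\sqrt y)$ minus its tangent at $z_0^2$. Then $F(h(Z)^2)\le F(Z^2)$. The tangent terms cancel in expectation, which gives $\mathbb E\cosh(th(Z))\le e^{t^2/2}$. By symmetry, this is (4) with $\kappa=1$.

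ReLU is 1-Lipschitz, so Gaussian concentration gives (4) with $\kappa=1/v=2\pi/(\pi-1)<3$.

**An information inequality.** If $p\ge0$ is a random variable with $\mathbb Ep=1$, then

$$
|\mathbb E[p\chi]|^2\le2\kappa\log\mathbb Ep^2. \tag{A1}
$$

Indeed, the Gibbs variational principle gives $t\cdot\mathbb E[p\chi]\le\mathbb E[p\log p]+\kappa|t|^2/2$ for all $t\in\mathbb R^M$. Jensen's inequality gives $\mathbb E[p\log p]\le\log\mathbb Ep^2$. Optimizing over $t$ proves (A1).

## Appendix B: The Lower Bound on the Number of Steps

**Lemma.** *Let $\phi\ge0$, let $\Omega$ be a measurable set of inputs, and put $a_k=\mathbb E[\phi_k1_\Omega]$. If $\Lambda>0$ and $\sum_ka_k^2\le\Lambda$, then for every $n>0$,*

$$
\int\frac{n\lambda}{1+n\lambda}\,d\nu\le\frac{2\kappa n\Lambda}{M}\log\Big(e+\frac{eK}{n\Lambda}\Big)+\frac1M\mathbb E\big[|\chi|^21_{\Omega^c}\big]. \tag{B1}
$$

*Proof.* Given $\xi$, draw independent Poisson variables $Y_k$ with means $na_k\phi_k(\xi)1_\Omega(\xi)$. Then $\sum_k\mathbb EY_k\le n\Lambda$.

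A nonnegative integer variable of mean $x$ has entropy at most that of the geometric law, which is $\log(1+x)+x\log(1+1/x)$. This function is increasing, concave and at most $x\log(e+e/x)$. Subadditivity of entropy therefore gives

$$
H(Y)\le n\Lambda\log\Big(e+\frac{eK}{n\Lambda}\Big).
$$

Apply (A1) to $p=1_{\{Y=y\}}/\Pr(Y=y)$ and average over $y$. This yields $\mathbb E\,|\mathbb E[\chi\mid Y]|^2\le2\kappa H(Y)$. Hence every estimator of $\chi$ from $Y$ has mean square error at least $M-2\kappa H(Y)$.

Let $A\in\mathbb R^{K\times M}$ have rows $A_k$. The estimator $\sum_{k:a_k>0}Y_kA_k/(na_k)$ has conditional mean $1_\Omega A^\top\phi$ given $\xi$. Its expected conditional variance, summed over components, is at most $\|A\|_F^2/n$. Thus

$$
M-2\kappa H(Y)\le\|\chi-A^\top\phi\|^2+\frac{\|A\|_F^2}{n}+\mathbb E\big[|\chi|^21_{\Omega^c}\big].
$$

Minimizing the first two terms over $A$ is ridge regression. The minimum is $M\int(1+n\lambda)^{-1}d\nu$, and (B1) follows. ∎

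**Proof of Theorem 1(a).** Passing to a subsequence, we may assume that $\mathcal E$ converges to its lower limit and that $\mathcal E\le v$. Put $\ell=\log(K/M)$, so that $\ell\to\infty$ and $\ell=o(M)$.

*Choice of $\Omega$ and $\Lambda$.* For a stable learner, take $\Omega=\mathbb R^N$. Then $\sum_ka_k^2=\langle1,\mathcal K1\rangle\le2$.

Suppose instead that $g\ge0$, so that $\bar g>0$. We have $\|S\|^2=\bar g^2+v/M$. Apply Jensen's inequality to $(1-\lambda)^{2s}$ and the spectral measure of $S/\|S\|$. With the first bound in (7), this gives

$$
\langle S,\mathcal KS\rangle\le\|S\|^2\Big(1+(v/\bar g^2)^{1/(2s)}\Big). \tag{B2}
$$

Take $\Omega=\{S\ge(1-M^{-1/4})\bar g\}$. Chebyshev's inequality gives $\Pr(\Omega^c)\to0$, so the last term of (B1) tends to zero by Cauchy–Schwarz. Since $S\ge0$ and $\phi_k\ge0$,

$$
\sum_ka_k^2\le\frac{\langle S,\mathcal KS\rangle}{(1-M^{-1/4})^2\bar g^2}.
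$$

If $\tau>0$, then $s\to\infty$, and any constant $\Lambda>2$ is eventually admissible in both cases. If $\tau=0$, some constant $\Lambda$ is admissible.

*Passage to the limit.* Along a further subsequence, the law of $M\lambda/\ell$ under $\nu$ converges on $[0,\infty]$ to that of a variable $X$. Fix $\delta>0$ and take $n=\delta M/\ell$ in (B1). The logarithm there is $(1+o(1))\ell$, so

$$
\mathbb E\frac{X}{1+\delta X}\le2\kappa\Lambda .
$$

Letting $\delta\downarrow0$ gives $\mathbb EX\le2\kappa\Lambda$. In particular, $X$ is finite almost surely.

We have $(1-x\ell/M)_+^{2s}\to e^{-2\tau x}$ locally uniformly in $x$. By (7) and Jensen's inequality,

$$
\lim\mathcal E\ge v\,\mathbb Ee^{-2\tau X}\ge ve^{-4\kappa\Lambda\tau}.
$$

This proves the claim for $\tau=0$. For $\tau>0$, let $\Lambda\downarrow2$. ∎

**Proof of the Proposition.** We may assume that $\mathcal E\le v$ and, by enlarging $C$, that $M$ is large. Each $g_+(J_k\cdot\xi)$ lies in $[0,1]$ and has mean $1/2$. Its inner product with $S$ is therefore at least $1/4-\|S-1/2\|\ge1/5$. By (B2),

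$$
\operatorname{tr}\mathcal K\le\sum_kc_k^2\le25\langle S,\mathcal KS\rangle=O(1).
$$

The $\chi_m$ are orthonormal, so $\int\lambda\,d\nu\le\operatorname{tr}\mathcal K/M$. Now use $(1-\lambda)_+^{2s}\ge1-2s\lambda$ in (7). ∎

## Appendix C: The Optimal Representation

We prove Theorem 1(b). For $\tau=0$, the constant feature $1$ suffices, with the other features zero. Let $\tau>0$, so that $s\to\infty$. Assume first that $|\chi_m|\le b$ for a constant $b\ge1$.

**Construction.** Fix $\delta\in(0,1)$ and set

$$
L=\frac KM=e^\ell,\qquad \rho^2=\frac{2(1-\delta)\ell}{M},\qquad \Lambda=\frac2{1+\delta},\qquad \lambda_*=\Lambda\rho^2 .
$$

For $\zeta\in\{\pm1\}^M$, define

$$
p_\zeta=\prod_m(1+\rho\zeta_m\chi_m),\qquad \tilde p_\zeta=p_\zeta1_{\{p_\zeta\le L\}}.
$$

These functions are nonnegative for large $M$, because $\rho\to0$. Draw $\zeta^1,\dots,\zeta^K$ independently and uniformly, and put

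$$
\phi_k=\sqrt{\Lambda/K}\;\tilde p_{\zeta^k}.
$$

**Step 1: the truncation is negligible.** Let $Q$ be the law of $(\xi,\zeta)$ with density $p_\zeta(\xi)$ relative to the product law. Its marginals are those of the product law. Under $Q$, the pairs $(\chi_m,\zeta_m)$ are i.i.d., and

$$
\mathbb E_Q[\zeta\mid\xi]=\rho\chi,\qquad \mathbb E_Q[\chi\mid\zeta]=\rho\zeta .
$$

Under $Q$, the variable $\log p_\zeta$ has mean $M(\rho^2/2+O(\rho^3))=(1-\delta+o(1))\ell$ and variance $O(\ell)$. Hence $\alpha:=Q(p_\zeta>L)\to0$.

Define remainders $r$ and $r'$ by

$$
\mathbb E_\zeta[\zeta\tilde p_\zeta]=\rho\chi-r(\xi),\qquad \mathbb E_\xi[\chi\tilde p_\zeta]=\rho\zeta-r'(\zeta).
$$

If a random vector $V$ has covariance at most $b^2I$, then for every event $G$,

$$
|\mathbb E[V1_G]|\le|\mathbb EV|\Pr(G)+b\sqrt{\Pr(G)}.
$$

Apply this to $G=\{p_\zeta>L\}$ under the two conditional laws of $Q$, then square and average. We obtain

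$$
\mathbb E|r|^2,\ \mathbb E|r'|^2\le2b^2(\rho^2M+1)\alpha=o(\ell). \tag{C1}
$$

**Step 2: stability.** Given $\zeta^k$, the numbers $\langle\tilde p_{\zeta^k},\tilde p_{\zeta^l}\rangle$ with $l\ne k$ are independent, lie in $[0,L]$ and have mean at most one. Since $K/L=M$, the Chernoff bound shows that their sum exceeds $(1+\delta/2)K$ with probability at most $e^{-\delta^2M/12}$. The diagonal term satisfies $\|\tilde p_\zeta\|^2\le L$.

The norm of $\Sigma$ is at most its largest row sum. Since $\log K=o(M)$, a union bound gives, with probability tending to one,

$$
\|\mathcal K\|=\|\Sigma\|\le\Lambda(1+\delta/2+1/M). \tag{C2}
$$

The limit of the right side is strictly less than $2$.

**Step 3: the constant mode.** Put $\alpha_\zeta=Q(p_\zeta>L\mid\zeta)$. Then

$$
\mathcal K1=\frac\Lambda K\sum_k(1-\alpha_{\zeta^k})\,\tilde p_{\zeta^k}.
$$

Its average over the draw takes values in $[0,\Lambda]$ and has integral $\Lambda\,\mathbb E(1-\alpha_\zeta)^2\to\Lambda$. That average therefore tends to $\Lambda$ in $L^2$. The integrated variance over the draw is at most $\Lambda^2L/K\to0$. Hence, in probability,

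$$
\|\mathcal K1-\Lambda\|\to0. \tag{C3}
$$

**Step 4: the task modes.** Let $A$ have rows $\zeta^k/(\rho\sqrt{\Lambda K})$. Then

$$
A^\top\phi=\frac1{\rho K}\sum_k\zeta^k\tilde p_{\zeta^k}.
$$

Over the draw, this has mean $\chi-r/\rho$ and integrated variance at most $ML/(\rho^2K)=\rho^{-2}=o(M)$. By (C1), the function $f=\chi-A^\top\phi$ satisfies $\mathbb E\|f\|^2=o(M)$.

Also $\mathbb E_\xi[\phi\chi^\top]=\lambda_*A-\Delta$, where $\Delta$ has rows $\sqrt{\Lambda/K}\,r'(\zeta^k)$. By (C1), $\mathbb E\|\Delta\|_F^2=o(\ell)=o(M\lambda_*)$. These identities give

$$
(\mathcal K-\lambda_*)\chi=-\lambda_*f-\Delta^\top\phi .
$$

Apply $(\mathcal K+\lambda_*)^{-1}$ and use $\sqrt\lambda/(\lambda+\lambda_*)\le1/(2\sqrt{\lambda_*})$. In probability,

$$
\bigg[\int\Big(\frac{\lambda-\lambda_*}{\lambda+\lambda_*}\Big)^2d\nu\bigg]^{1/2}\le\frac{\|f\|}{\sqrt M}+\frac{\|\Delta\|_F}{2\sqrt{M\lambda_*}}\to0. \tag{C4}
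$$

**Step 5: the error.** Choose a sequence of draws for which (C2)–(C4) hold. By (C2), $|1-\lambda|\le1$ on the spectrum of $\mathcal K$.

By (C3), the spectral measure of the function $1$ concentrates at $\Lambda\in(1,2)$. Since $s\to\infty$, we get $\|(1-\mathcal K)^s1\|\to0$. By (C4), $\lambda/\lambda_*\to1$ in $\nu$-probability. Equation (6) then gives

$$
\mathcal E\to v\lim(1-\lambda_*)^{2s}=v\exp\Big(-8\tau\,\frac{1-\delta}{1+\delta}\Big).
$$

If $\chi_m$ is unbounded, build the features from a bounded function of $\chi_m$ with mean zero and variance one, within $\delta$ of $\chi_m$ in $L^2$. Since $\|1-\mathcal K\|\le1$, this changes $\sqrt{\mathcal E}$ by at most $\delta\sqrt v$. Finally, let $\delta\downarrow0$ sufficiently slowly. ∎

## Appendix D: Details on One-step Adaptation

We prove Theorem 2. For $g_+$, the vector $\psi$ is uniform on $[0,1]^M$. Put $d=M-1$ and $\varepsilon=\sqrt{\mathcal E}$.

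### 1. Lower bound

We may assume $80\sqrt\varepsilon\le1/128$, since otherwise the bound holds with a small enough $c$. By (8),

$$
\|\mathcal K\psi-\psi\|\le\sqrt M\varepsilon,\qquad \|\mathcal KS-S\|\le\varepsilon .
$$

**An accurate kernel is local.** Let $\theta=\psi/S$, whose coordinates sum to $M$. Primes denote evaluation at $\xi'$. Let $\Gamma$ be the nonnegative measure on pairs of inputs with density $\mathcal K(\xi,\xi')SS'$ relative to the product law. Expanding the square gives

$$
\frac12\int|\theta-\theta'|^2d\Gamma=\mathbb E\Big[\frac{|\psi|^2}{S}(\mathcal KS-S)\Big]-\langle\psi,\mathcal K\psi-\psi\rangle\le2M\varepsilon, \tag{D1}
$$

because $|\psi|^2\le MS\le M$.

**Small balls have small probability.** For every $y$ with $\sum_my_m=M$ and every $r>0$,

$$
\Pr\big(|\theta-y|\le r\sqrt M\big)\le(10r)^d. \tag{D2}
$$

Indeed, this event implies $|\psi-Sy|\le r\sqrt M$. Each slice at fixed $S$ thus lies in a $d$-dimensional ball of radius $r\sqrt M$, and the slices extend over a length $\sqrt M$. The unit $d$-ball has volume at most $(2\pi e/d)^{d/2}$. The total volume is therefore at most $\sqrt{eM}\,(2\pi e)^{d/2}r^d\le(10r)^d$.

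**Width.** Discard zero features, and put $y_k=\mathbb E[\phi_k\psi]/\mathbb E[\phi_kS]$. The left side of (D1) equals

$$
\sum_k\mathbb E[\phi_kS]\;\mathbb E\big[\phi_kS|\theta-y_k|^2\big]\ \ge\ \mathbb E\big[S\,(\mathcal KS)\min_k|\theta-y_k|^2\big].
$$

Take $r=(8K)^{-1/d}/10$ and $G=\{\min_k|\theta-y_k|>r\sqrt M\}$. By (D2), $\Pr(G^c)\le1/8$. Hence

$$
\mathbb E[S(\mathcal KS)1_G]\ge\mathbb E[S^21_G]-\varepsilon\ge\tfrac14-\tfrac18-\varepsilon\ge\tfrac1{16}.
$$

It follows from (D1) that $\varepsilon\ge r^2/32$. Since $r\ge K^{-1/d}/80$, we get $\mathcal E\ge cK^{-4/d}$.

**Examples.** Let $P<\infty$. The total mass of $\Gamma$ is $\langle S,\mathcal KS\rangle\ge3/16$. By (D1) and Markov's inequality, the set $D=\{|\theta-\theta'|^2\le64M\varepsilon\}$ has $\Gamma(D)\ge1/8$. By (D2), its product probability is at most $(80\sqrt\varepsilon)^d$.

Since $S'^2\le|\psi'|^2/M$ and $\|\mathcal K\psi\|^2\le M$, Eq. (8) gives $\mathbb E[\mathcal K(\xi,\xi')^2S'^2]\le P\varepsilon^2+1$. By Cauchy–Schwarz,

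$$
\frac1{64}\le\Gamma(D)^2\le(P\varepsilon^2+1)(80\sqrt\varepsilon)^d .
$$

Thus $P\varepsilon^2(80\sqrt\varepsilon)^d\ge1/128$, which implies $\mathcal E\ge80^{-4}P^{-4/(d+4)}$. Averaging the two lower bounds proves the claim.

### 2. Upper bound

For an integer $n\ge1$, let $t_j=\frac12(1-\cos(\pi j/n))$ for $0\le j\le n$. Let $b_j$ be the piecewise linear hat functions on $[0,1]$ with these nodes. They satisfy $\sum_jb_j(t)=1$ and $\sum_jt_jb_j(t)=t$.

The centroid of $b_j$ is $\bar t_j=(t_{j-1}+t_j+t_{j+1})/3$, with the conventions $t_{-1}=t_0$ and $t_{n+1}=t_n$. Hence $|\bar t_j-t_j|\le2/n^2$, including at the endpoints.

Let $R=\max_m\psi_m$, attained at the index $I$. Given $(I,R)$, the ratios $\psi_m/R$ with $m\ne I$ are independent and uniform on $[0,1]$. For each index $\beta=(i,(j_m)_{m\ne i})$, define

$$
h_\beta=1_{\{I=i\}}\prod_{m\ne i}b_{j_m}(\psi_m/R),\qquad \phi_\beta=\frac{Rh_\beta}{\sqrt{\mathbb E[R^2h_\beta]}} .
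$$

There are $M(n+1)^d\le(4n)^d$ features. By independence, $\mathcal K\psi_m=\psi_m$ on $\{I=m\}$, and elsewhere

$$
\mathcal K\psi_m=R\sum_j\bar t_j\,b_j(\psi_m/R).
$$

Therefore $|\mathcal K\psi_m-\psi_m|\le2/n^2$ almost everywhere.

Since $\sum_\beta h_\beta=1$, Cauchy–Schwarz gives $\sum_\beta\langle\phi_\beta,f\rangle^2\le\sum_\beta\mathbb E[f^2h_\beta]=\|f\|^2$ for all $f$. So $\|\mathcal K\|\le1$, and $\mathbb E\,\mathcal K(\xi,\xi')^2=\operatorname{tr}\mathcal K^2\le(4n)^d$. By (8),

$$
\mathcal E\le4n^{-4}+(4n)^d/P .
$$

Put $x=\min(K^{1/d},P^{1/(d+4)})$. If $x\ge4$, take $n=\lfloor x/4\rfloor$, which uses at most $K$ features. Otherwise take $\phi=0$. In both cases $\mathcal E\le Cx^{-4}$. ∎

## Appendix E: Finite Samples at Unrestricted Width

**Proof of Theorem 3(a).** Replacing $g$ by $-g$ if necessary, assume $\bar g>0$. The prediction $W^\top\phi(\xi)$ is a nonnegative combination of the vectors $\psi(\xi^\mu)$.

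Fix $0<\delta<\sqrt v/\bar g$, and put $z_m=\chi_m(\xi)-\delta$. By the law of large numbers, in probability,

$$
\frac{|z|^2}M\to1+\delta^2,\qquad \frac1M\sum_mz_m\to-\delta,\qquad \frac{z\cdot\psi(\xi)}M\to\sqrt v-\delta\bar g .
$$

Given a test input for which these three quantities are close to their limits, (4) gives $\Pr(z\cdot\psi(\xi^\mu)>0)\le e^{-c_\delta M}$ with $c_\delta>0$. Since $\log P=o(M)$, all $P$ inner products are nonpositive with probability tending to one.

On this event $z\cdot W^\top\phi(\xi)\le0$. Cauchy–Schwarz then gives

$$
\liminf\mathcal E\ge\frac{(\sqrt v-\delta\bar g)^2}{1+\delta^2}.
$$

Let $\delta\downarrow0$. ∎

**Proof of Theorem 3(b).** Let $\Omega=\{|\phi|^2\le2P\}$. Stability implies $\xi^1\in\Omega$, so $\Pr(\Omega)\to1$. Put $a=\mathbb E[\phi1_\Omega]$.

If $a\ne0$, the variable $1_\Omega\,a\cdot\phi/|a|$ has mean $|a|$ and second moment at most $2P$. Its sample mean has variance at most $2$, and it is at most $\sqrt2$ whenever the learner is stable. Once stability has probability at least $1/2$, Chebyshev's inequality gives $|a|\le2+\sqrt2$.

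Let $U=\mathbb E[1_\Omega\phi\chi^\top]$. Apply (A1) to each $\phi_k1_\Omega/a_k$ with $a_k>0$, and use the concavity of the logarithm:

$$
\|U\|_F^2\le2\kappa\sum_ka_k^2\log\frac{\mathbb E[\phi_k^21_\Omega]}{a_k^2}\le2\kappa|a|^2\log\frac{2P}{|a|^2}=O(\log 2P).
$$

If $a=0$, then $U=0$ and the last bound still holds.

For $z\in[0,2]$, we have $0\le q_s(z)\le s$ and $zq_s(z)\le2$. For a stable learner, the singular value decomposition of the sample feature matrix therefore gives $\|W\|_F^2\le2s\,\hat{\mathbb E}|\psi|^2$. This is $O(sM)$ in probability. Hence $\|U\|_F\|W\|_F=o(M)$ in probability.

Since $\Pr(\Omega)\to1$, we have $\langle1_\Omega\chi,\psi\rangle=(\sqrt v+o(1))M$. Thus, in probability,

$$
\sqrt M\,\|\psi-W^\top\phi\|\ge\langle1_\Omega\chi,\psi\rangle-\|U\|_F\|W\|_F=(\sqrt v-o(1))M .
$$

Equation (5) gives the claim. ∎

**Sharpness for $P=M^8$.** Use the features of Appendix C with fixed $\delta$, $K=M^2$ and $s=\lceil\tau M/\log M\rceil$. They satisfy $|\phi|^2\le2M^2$. Second-moment bounds give, in probability,

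$$
\|\hat\Sigma-\Sigma\|=O(M^{-2}),\qquad \|(\hat{\mathbb E}-\mathbb E)[\phi\psi^\top]\|_F=O(M^{-5/2}).
$$

By (C2), the learner is stable with probability tending to one. In that case $\|q_s(\hat\Sigma)\|\le s$ and $\|q_s(\hat\Sigma)-q_s(\Sigma)\|\le s^2\|\hat\Sigma-\Sigma\|$.

Since $\|\mathbb E[\phi\psi^\top]\|_F=O(\sqrt M)$, the matrix $W$ differs from its $P=\infty$ value by $o(\sqrt M)$ in Frobenius norm, in probability. The error conditional on the training inputs thus differs from the error in Appendix C by $o(1)$ in probability, with $s=O(M/\log P)$ steps. ∎
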